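# A short derivation of the expected energy error bound for two-stage splitting integrators in modified Hamiltonian Monte Carlo with harmonic forces

Claude

*Autonomous unpublished manuscript*

## Abstract

The Modified Adaptive Integration Approach (MAIA) of Akhmatskaya, Fernández-Pendás, Radivojević and Sanz-Serna selects a two-stage splitting integrator by minimizing a bound on the expected error in the fourth order modified Hamiltonian. The bound holds for harmonic forces and any number of time steps, provided that the step size is strictly stable and the initial state is drawn from the modified canonical density, which must be normalizable. We give a shorter proof under the same hypotheses. The equations of the three momentum kicks yield a conserved quadratic form whose coefficients are already factored, and the bound follows from the variance of a single coordinate. The argument does not compute the matrix of the integrator, its trigonometric normal form or its powers, and it does not factor the stability polynomial. Coupled oscillators and the exact value of the expectation are also covered.

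## Introduction

Splitting integrators with well chosen coefficients can conserve energy better than the Verlet method, and so raise the acceptance rate of Hamiltonian Monte Carlo (HMC).$^{1,2}$ Blanes, Casas and Sanz-Serna$^{2}$ proposed choosing the coefficients by means of a function $\rho$ that bounds the expected energy error for a harmonic oscillator, uniformly in the number of steps. The Adaptive Integration Approach$^{3}$ minimizes this function over the frequency range of the simulated system.

Modified Hamiltonian Monte Carlo (MHMC) methods$^{4,5}$ use a modified Hamiltonian in the Metropolis test and therefore need a different $\rho$. Akhmatskaya, Fernández-Pendás, Radivojević and Sanz-Serna$^{6}$ found it for two-stage integrators. Their bound is the main mathematical result of that work and the basis of MAIA. Its derivation follows Ref. 2: the matrix of one step is computed, written in trigonometric form and raised to a power. The later treatments known to us either quote the resulting formula$^{7}$ or, for the true Hamiltonian, also work from the one-step matrix.$^{8-10}$ Chin and Scuro$^{11}$ had earlier obtained the powers of such matrices by diagonalization.

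In this paper we prove the bound of Ref. 6 directly from the three kicks that make up a step. The next two sections fix the notation, state the result and compare the derivations. The proof is given in Sections 1 and 2 of the appended Supporting Information. It uses only elementary algebra and the spectral theorem for symmetric matrices.

## Modified Hamiltonian Monte Carlo methods

Consider $D$ possibly coupled harmonic oscillators,

$$H(\mathbf q,\mathbf p)=\tfrac12\mathbf p^TM^{-1}\mathbf p+\tfrac12\mathbf q^TK\mathbf q,$$

with $M$ and $K$ symmetric and positive definite. The angular frequencies $\omega_i$ are the square roots of the eigenvalues of $M^{-1/2}KM^{-1/2}$. Drifts and kicks are, respectively, the maps

$$\phi^A_t(\mathbf q,\mathbf p)=(\mathbf q+tM^{-1}\mathbf p,\ \mathbf p),\qquad \phi^B_t(\mathbf q,\mathbf p)=(\mathbf q,\ \mathbf p-tK\mathbf q).$$

The two-stage integrator with parameter $0<b<1/2$ and time step $\Delta t>0$ is

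$$\psi_{\Delta t}=\phi^B_{b\Delta t}\circ\phi^A_{\Delta t/2}\circ\phi^B_{(1-2b)\Delta t}\circ\phi^A_{\Delta t/2}\circ\phi^B_{b\Delta t}.\tag{1}$$

Its fourth order modified Hamiltonian,$^{6,7}$ which we take as a definition, is

$$\tilde H^{[4]}=H+\Delta t^2\left(\lambda\,\mathbf p^TM^{-1}KM^{-1}\mathbf p+\mu\,\mathbf q^TKM^{-1}K\mathbf q\right),\tag{2}$$

$$\lambda=\frac{6b-1}{24},\qquad \mu=\frac{6b^2-6b+1}{12}.$$

At inverse temperature $\beta>0$, an MHMC method samples the density $\tilde\pi\propto\exp(-\beta\tilde H^{[4]})$. A proposal made with $L$ steps is accepted with probability $\min\{1,\exp(-\beta\Delta\tilde H^{[4]})\}$, where

$$\Delta\tilde H^{[4]}=\tilde H^{[4]}\circ\psi_{\Delta t}^L-\tilde H^{[4]}.$$

All expectations refer to an initial state with density $\tilde\pi$.

## Expected error in the modified Hamiltonian

### The bound

For a nondimensional step size $h>0$, set

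$$X=2-bh^2,\qquad Y=4-(1-2b)h^2,\qquad Z=2-b(1-2b)h^2,$$

$$P=12+(6b-1)h^2,\qquad Q=6+(6b^2-6b+1)h^2.$$

The function minimized in MAIA is

$$\rho(h,b)=\frac{h^8\Big(b\big(12+4b(6b-5)+b(1+4b(3b-2))h^2\big)-2\Big)^2}{4XYZPQ}.\tag{3}$$

**Theorem** (Ref. 6). *Suppose that*

$$XYZ>0,\qquad P>0,\qquad Q>0\tag{4}$$

*at each $h=h_i=\omega_i\Delta t$, $i=1,\dots,D$. Then, for every number of steps $L$,*

$$0\le\mathbb E[\Delta\tilde H^{[4]}]\le\frac1\beta\sum_{i=1}^D\rho(h_i,b).\tag{5}$$

The first condition in (4) expresses strict linear stability, and the other two say that $\tilde\pi$ is normalizable. Section 3 of the Supporting Information checks that (4) is equivalent to the hypotheses of Ref. 6, and that it holds whenever $h^2<\min\{2/b,\,4/(1-2b)\}$. It also recovers the exact value of the expectation.

Two misprints in the accepted manuscript of Ref. 6 affect a comparison of formulas. First, its eqs 9 and 10 interchange the labels $A$ and $B$ relative to the matrices from which $\rho$ is computed. Our (1) follows those matrices and Ref. 3. Second, its eq 15 differs from its eq S12 in the position of a bracket. Our (3) is eq S12, which is the correct version.

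### Comparison with earlier derivations

The derivation in Ref. 6 has four stages. The table shows what replaces each of them.

| Derivation of Ref. 6 | Present derivation |
|---|---|
| Multiply five matrices, obtaining entries of degree up to five in $h$. | Write down the three kicks. |
| Introduce an angle and an eccentricity parameter, and find the matrix of $L$ steps. | Multiply the sum of two kick equations by their difference to get an invariant. |
| Substitute both final coordinates into $\tilde H^{[4]}$, collect terms and average. | Compute the variance of one coordinate. |
| Substitute the matrix entries, factor a polynomial of degree eight and simplify the numerator. | The denominator is already factored. Two products are expanded for the numerator. |

Several ingredients are known. Blanes, Casas and Sanz-Serna use an invariant ellipse to bound the energy error pointwise (Ref. 2, Proposition 2), after deducing that ellipse from the normal form. Our averaging step is a shortened form of their Proposition 3, and our reduction to normal modes is the standard one in their Section 4.2. Multiplying sums by differences is the classical way to show that the implicit midpoint rule conserves quadratic invariants.$^{12}$ The simplification comes from applying this device to the explicit scheme (1), and from using nothing about the $L$-step map except its linearity and the resulting invariant.

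## Conclusions

For harmonic forces and under conditions (4), the bound behind MAIA follows from one conservation law: in each normal mode, the two-stage integrator preserves $XZq^2+Yp^2$. After scaling, the integrator can only transfer between position and momentum a fraction of the difference of their variances. The value $\rho/\beta$ is the expected error when the transfer is complete. This also explains the denominator of (3), in which $XYZ$ comes from the invariant and $PQ$ from the sampled density.

---

# Supporting Information

## 1 Derivation of the function ρ

Let $D=1$ and $h=\omega\Delta t$. We use $\sqrt K\,q$ and $p/\sqrt M$ as variables and call them $q$ and $p$ again. A drift of duration $a\Delta t$ then adds $ahp$ to $q$, a kick of that duration subtracts $ahq$ from $p$, and

$$\tilde H^{[4]}=\frac{Q}{12}\,q^2+\frac{P}{24}\,p^2.\tag{S1}$$

**The invariant.** Let one step take $(q,p)$ to $(q',p')$, and let $m$ be the position between the two drifts. The momenta during the drifts are $2(m-q)/h$ and $2(q'-m)/h$, so the three kicks read

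$$hp=2m-Xq,\qquad Ym=2(q+q'),\qquad hp'=Xq'-2m.\tag{S2}$$

Add and subtract the outer equations, and remove $m$ with the middle one:

$$h(p'+p)=X(q'-q),\qquad hY(p'-p)=(XY-8)(q'+q).$$

Since $XY-8=-h^2Z$, the product of these two equations gives $Y(p'^2-p^2)=-XZ(q'^2-q^2)$. Thus every step conserves $XZq^2+Yp^2$.

**The expectation.** By (4), $XZ$ and $Y$ are nonzero and have the same sign. In the coordinates $x=|XZ|^{1/2}q$, $y=|Y|^{1/2}p$, the linear map $(x,y)\mapsto(x_L,y_L)$ given by $L$ steps therefore preserves $x^2+y^2$. Hence it is orthogonal, and

$$x_L=cx+sy\quad\text{for some constants with } c^2+s^2=1.$$

In these coordinates (S1) becomes

$$\beta\tilde H^{[4]}=\frac{x^2}{2u}+\frac{y^2}{2v},\qquad u=\frac{6|XZ|}{\beta Q},\quad v=\frac{12|Y|}{\beta P}.$$

So $x$ and $y$ are independent centered Gaussians with variances $u$ and $v$, and

$$\mathbb E[x_L^2-x^2]=c^2u+s^2v-u=s^2(v-u).$$

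As $y_L^2-y^2=-(x_L^2-x^2)$, it follows that

$$\beta\,\mathbb E[\Delta\tilde H^{[4]}]=\Big(\frac1{2u}-\frac1{2v}\Big)\,s^2(v-u)=s^2\,\frac{(v-u)^2}{2uv}.\tag{S3}$$

**The constant.** From $v/u=2YQ/(XZP)$ we get

$$\frac{(v-u)^2}{2uv}=\frac{(2YQ-XZP)^2}{4XYZPQ}.\tag{S4}$$

The two products in the numerator are

$$\begin{aligned}
2YQ&=48+(48b^2-24b-4)h^2+(24b^3-36b^2+16b-2)h^4,\\
XZP&=48+(48b^2-24b-4)h^2+(4b-16b^2)h^4-b^2(12b^2-8b+1)h^6.
\end{aligned}$$

Their difference is $h^4\big(24b^3-20b^2+12b-2+b^2(12b^2-8b+1)h^2\big)$, so (S4) is the function $\rho(h,b)$ in (3). Since $0\le s^2\le1$, (S3) proves (5) for $D=1$.

## 2 Coupled oscillators

Write $M^{-1/2}KM^{-1/2}=O\Omega^2O^T$, with $O$ orthogonal and $\Omega=\operatorname{diag}(\omega_i)$, and set

$$\bar{\mathbf q}=\Omega O^TM^{1/2}\mathbf q,\qquad \bar{\mathbf p}=O^TM^{-1/2}\mathbf p.$$

A drift of duration $t$ adds $t\Omega\bar{\mathbf p}$ to $\bar{\mathbf q}$, and a kick subtracts $t\Omega\bar{\mathbf q}$ from $\bar{\mathbf p}$. The modified Hamiltonian (2) becomes

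$$\tfrac12|\bar{\mathbf p}|^2+\tfrac12|\bar{\mathbf q}|^2+\Delta t^2\left(\lambda|\Omega\bar{\mathbf p}|^2+\mu|\Omega\bar{\mathbf q}|^2\right),$$

which is the sum of the expressions (S1) with $h=h_i$. Each pair $(\bar q_i,\bar p_i)$ thus has the dynamics and the distribution treated in Section 1. Summing over $i$ proves (5). ∎

## 3 Hypotheses and exact value of the expectation

This section is not needed for the proof of (5). It relates the theorem to the formulation in Ref. 6.

**Hypotheses.** Ref. 6 assumes $|A_h|<1$ and $S>0$, where $A_h$ is the coefficient of $q$ in $q'$ and $S=(1+2h^2\mu)/(1+2h^2\lambda)=2Q/P$. The first two equations of (S2) give $A_h=XY/4-1$. Hence

$$1+A_h=XY/4,\qquad 1-A_h=h^2Z/4,$$

and $|A_h|<1$ is equivalent to $XYZ>0$. Moreover, $P>0$ if $b\ge1/6$, and $Q>0$ if $b\le1/6$. So $S>0$ holds exactly when both $P$ and $Q$ are positive. The two sets of hypotheses are therefore equivalent.

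Suppose in particular that $h^2<\min\{2/b,\,4/(1-2b)\}$. Then $0<X<2$ and $0<Y<4$, so $h^2Z=8-XY>0$. Also $h^2<8$, so $P>12-h^2>0$ and $Q\ge6-h^2/2>0$. Thus (4) holds.

**Exact value.** Kicks and drifts have determinant one. In the coordinates $(x,y)$, one step is therefore a rotation, through an angle $\zeta_h$ with $\cos\zeta_h=A_h$. So $s^2=\sin^2(L\zeta_h)$ in (S3), and under the hypotheses of the theorem

$$\mathbb E[\Delta\tilde H^{[4]}]=\frac1\beta\sum_{i=1}^D\sin^2(L\zeta_{h_i})\,\rho(h_i,b).$$

For $D=1$ this is the identity obtained in the Supporting Information of Ref. 6.
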